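\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Fragmentation of least extended variance maps\\
with wide flat neighbourhoods in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the Kohonen maps that minimize the extended variance for a flat cubic neighbourhood of radius $r$ on a grid of side $L$. The data have any bounded density on $[0,1]^d$, $d\ge2$, and the separation imposed on the $N$ centroids is at most $N^{-3}$. When $r$ and $L/r$ tend to infinity, every near-minimizer breaks into blocks, each of which collapses onto one point of an asymptotically optimal $K$-means codebook. A vanishing fraction of the units wins almost all the data. Outside a set of vanishing probability, two observations fall in neighbouring classes exactly when they belong to the same $K$-means cluster. The proof rests on a rigidity theorem for optimal quantizers, valid in every dimension $d\ge2$.

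\medskip\noindent\textbf{R\'esum\'e.}
On d\'ecrit les cartes de Kohonen de variance \'etendue presque minimale pour un voisinage cubique plat de rayon $r$ sur une grille de c\^ot\'e $L$. Les donn\'ees ont une densit\'e born\'ee sur $[0,1]^d$, $d\ge2$, et la s\'eparation impos\'ee aux $N$ centro\"ides est au plus $N^{-3}$. Quand $r$ et $L/r$ tendent vers l'infini, ces cartes se fragmentent en blocs qui s'effondrent sur les points d'un quantifieur asymptotiquement optimal.
\end{abstract}

\section{Introduction}

A Kohonen map \cite{K} is usually judged by its extended variance, or distortion, which compares each observation with the centroid of its class and with those of the neighbouring classes. Rynkiewicz \cite{R1,R2} proved that the near-minimizers of the empirical criterion converge to the set of minimizers of the theoretical one. These minimizers are sought because their neighbourhood relations are expected to reflect the proximities in the data. Cottrell, Fort and Pag\`es \cite[Section 6.1]{CFP} regard the criterion as the true measure of self-organization. Kohonen's algorithm is known not to minimize it in general (see \cite{EOS,K99,R2}), and Kohonen \cite{K99} studied the point density of its optima numerically and by a continuum calculation. We know of no theorem describing the global minimizers of large maps in dimension at least two. We give one here for wide flat neighbourhoods.

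Throughout, the observations are i.i.d. with a fixed law $P$ on $[0,1]^d$ that has a bounded density $f$. Unless stated otherwise, $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\Ball(y,R)$ for a closed ball, and $\Ball_R=\Ball(0,R)$.

\begin{definition}
Fix an integer $e\ge1$. For integers $r\ge1$ and $L\ge w:=2r+1$, the set of units is $I=\{1,\dots,L\}^e$, and $N=L^e$. The neighbourhood function is $\Lambda(i)=1$ if $|i|_\infty\le r$, and $\Lambda(i)=0$ otherwise. The \emph{window} of a unit $i$ is $W(i)=\{j\in\Z^e:|j-i|_\infty\le r\}$. We put
\[
k=N/w^e,\qquad h=k^{-1/d}.
\]
\end{definition}

\begin{definition}
Let $D_I^\delta$ be the set of maps $x=(x_i)_{i\in I}$ whose centroids lie in $[0,1]^d$ at mutual distances at least $\delta>0$. The \emph{winner} $i(\omega)$ is the unit whose centroid is nearest to $\omega$, with ties broken lexicographically. The extended variance and its least value are
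\[
V(x)=\frac12\int\sum_{j\in I}\Lambda(i(\omega)-j)\,\|x_j-\omega\|^2\,dP(\omega),\qquad V^*=\inf_{D_I^\delta}V .
\]
Replacing $P$ by the empirical measure of $n$ observations gives $V_n$.
\end{definition}

\begin{definition}
For a nonempty locally finite set $A\subset\R^d$, let $\varphi_A=\dist(\cdot,A)^2$, and let $\pi_A$ be a Borel nearest-point projection onto $A$. The $K$-means error with $m$ points is $E_m=\min_{|A|\le m}\int\varphi_A\,dP$.
\end{definition}

Zador's theorem \cite[Theorem 6.2]{GL} states that, for a constant $Q_d>0$ depending only on $d$,
\begin{equation}\label{zador}
\lim_{m\to\infty}m^{2/d}E_m=Z:=Q_d\Big(\int f^{d/(d+2)}\Big)^{(d+2)/d}\in(0,\infty).
\end{equation}
Thus $h$ is the length scale of a $K$-means cluster when there are $k$ clusters.

\begin{definition}\label{def:frag}
A map $x$ is \emph{$\eps$-fragmented} if there are finite sets $A^*\subset A\subset\R^d$, units $(i_a)_{a\in A^*}$ and a Borel set $\Omega$ with $P(\Omega)\ge1-\eps$ such that:
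\begin{enumerate}
\item[(F1)] $(1-\eps)k\le|A^*|\le|A|\le(1+\eps)k$ and $\int\varphi_A\,dP\le(Z+\eps)h^2$;
\item[(F2)] there are disjoint sets $U_a\subset W(i_a)\cap I$, $a\in A^*$, with $|U_a|\ge(1-\eps)w^e$ and $\|x_j-a\|\le\eps h$ for all $j\in U_a$;
\item[(F3)] for $\omega\in\Omega$, the point $a=\pi_A(\omega)$ lies in $A^*$ and $|i(\omega)-i_a|_\infty\le\eps r$;
\item[(F4)] for $\omega,\omega'\in\Omega$, we have $\Lambda(i(\omega)-i(\omega'))=1$ if and only if $\pi_A(\omega)=\pi_A(\omega')$.
\end{enumerate}
\end{definition}

By (F1) and (F2), almost the whole grid is filled with blocks, each collapsed onto one point of a nearly optimal codebook. By (F3), a fraction at most $(1+\eps)(\eps+1/w)^e$ of the units wins all of $\Omega$. By (F4), the neighbourhood relation on $\Omega$ links no two distinct clusters.

\begin{theorem}\label{main}
Let $d\ge2$, $e\ge1$ and $0<\delta\le N^{-3}$.
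\begin{enumerate}
\item[(i)] As $L/r\to\infty$, uniformly in $r\ge1$ and $\delta$,
\[
Z-o(1)\le\frac{2V^*}{w^eh^2}\le\Big(1+\frac1w\Big)^{2/d}Z+o(1).
\]
\item[(ii)] For every $\eps>0$ there are $r_0$ and $\gamma>0$, depending only on $\eps,P,d,e$, with the following property. If $r\ge r_0$ and $L\ge r_0r$, then every $x\in D_I^\delta$ with $V(x)\le(1+\gamma)V^*$ is $\eps$-fragmented.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $e\le d$, and fix $\eps,r,L,\delta$ as in Theorem \ref{main}(ii). Almost surely, every sequence $x^n\in D_I^\delta$ with $V_n(x^n)-\inf_{D_I^\delta}V_n\to0$ is $\eps$-fragmented for all large $n$.
\end{corollary}

The theorem covers the standard example of a square map with uniform data on the square. There $Z=5/(18\sqrt3)$ (see \cite[Section 8]{GL}), while the regular grid has $2V/(w^2h^2)\to1/6$. By (i), the regular grid already fails to be asymptotically optimal for each fixed $r\ge13$. The hypothesis $d\ge2$ is needed in (ii). For $d=e=1$ and uniform data, the lower bound in (i) holds with the same proof and $Z=1/12$. The equally spaced string attains it, and all its units have the same probability.

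The theorem concerns the criterion and says nothing about the limits of Kohonen's algorithm. Part (ii) does not cover small radii or other neighbourhood shapes, and the proof gives no value for $r_0$. Nor do we determine the arrangement of the blocks in an exact minimizer. We show that the upper bound in (i) is achieved by block maps with \emph{any} arrangement.

These block maps adapt a classical idea. Luttrell \cite{Lu} read $\Lambda$ as channel noise, and we use only inputs that the channel cannot confuse, as in Shannon \cite{Sh}. Empty cells were observed numerically in channel-optimized quantizers by Farvardin and Vaishampayan \cite{FV}. There, as in the energy of Heskes \cite{H}, the winner need not be the nearest centroid.

The main difficulty is to show that nothing else is nearly optimal. We bound $2V/w^e$ below by an average of $w^e$ quantization errors, one for each tiling of the grid by windows. Two tilings shifted along one axis give quantizers in which each class of one meets at most two classes of the other. We prove that two nearly optimal quantizers in this position nearly coincide. The proof uses no knowledge of the shape of optimal cells, which is the subject of Gersho's conjecture \cite{Ge} (see \cite{AI,LX} for recent local results in dimension three). Its exchange step is related to the observation of Agrell and Allen \cite{AA} that a product lattice can be improved by shifting its layers. Its last step was suggested by the separation arguments of \cite{BST}. We begin with exactly optimal infinite configurations.

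\section{Rigidity of ground states}

Fix $\mu>0$. A locally finite set $A\subset\R^d$ is a \emph{ground state} if $\varphi_A$ is bounded and
\begin{equation}\label{gs}
\int_{\R^d}\big(\varphi_{(A\setminus A^-)\cup A^+}-\varphi_A\big)\,dy+\mu\big(|A^+|-|A^-|\big)\ge0
\end{equation}
for all finite sets $A^-\subset A$ and $A^+\subset\R^d$. The integrand has compact support. We call the points of $A$ \emph{sites}, and their closed Voronoi cells \emph{cells}. Two cells \emph{touch} if they intersect, and \emph{overlap} if their interiors intersect.

\begin{theorem}\label{rigid}
Let $d\ge2$, and let $A$ and $B$ be ground states for the same $\mu$. If each cell of either set overlaps at most two cells of the other, then $A=B$.
\end{theorem}

We keep these hypotheses throughout the section. Write $K_a$ for the cells of $A$ and $K'_b$ for those of $B$. There are $0<R_0\le R_1$ such that every cell contains the ball of radius $R_0$ about its site and lies in the ball of radius $R_1$. The second inclusion is assumed. The first follows by the usual deletion argument (cf. Gruber \cite{Gr}): deleting a site at distance $t$ from another raises the integral by at most $|\Ball_{R_1}|(2R_1t+t^2)$, and this must be at least $\mu$. Moreover, each site is the barycentre of its cell, since otherwise moving it there would contradict \eqref{gs}.

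In this section, $c$ and $C$ denote positive constants depending only on $d,R_0,R_1$. Each cell has at most $C$ facets and has surface area at most $C$. We use two further elementary facts.

\begin{enumerate}
\item[(a)] There is $\kappa=\kappa(d,R_0,R_1)>0$ with the following property, where a facet is called \emph{large} if its area is at least $\kappa$. Two touching cells of the same set are joined by a chain of at most $C$ cells in which consecutive cells share a large facet.

To see this, translate the segment joining the two sites by all orthogonal vectors of length less than $R_0$. The resulting cylinder meets at most $C$ cells. Their small facets and lower-dimensional faces project onto a part of its base of area at most $C\kappa$. For small $\kappa$, some translate avoids them all.

\item[(b)] For a nonzero affine function $\ell$ on a Euclidean space, put $\|\ell\|=|\ell(0)|+\|\nabla\ell\|$. Then $\{|\ell|\le t\|\ell\|\}\cap\Ball_R$ has measure $O(t)$, with a constant depending only on $R$ and the dimension.
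\end{enumerate}

On the disjoint union $A\sqcup B$, define $u(a)=\dist(a,B)$ and $u(b)=\dist(b,A)$. Then $u\le R_1$. We must prove that $u=0$. The first lemma is a Harnack inequality for $u$.

\begin{lemma}\label{harnack}
For each $R$ there is $C_R$, depending only on $R,d,R_0,R_1$, such that $u(s')\le C_Ru(s)$ whenever $s,s'\in A\sqcup B$ and $\|s-s'\|\le R$.
\end{lemma}

\begin{proof}
It suffices to prove $u(\tilde a)\le Cu(a)$ when $K_a$ and $K_{\tilde a}$ share a large facet $F$. Indeed, (a) and iteration then give the result within $A$, and symmetry gives it within $B$. To pass from one set to the other, note that a site $s'$ of the other set nearest to $s$ has $u(s')\le u(s)$ and $\|s-s'\|\le R_1$.

Since $u\le R_1$, we may assume $u(a)\le R_0/2$. Put the origin at $a$, choose $b\in B$ with $\|b\|=u(a)$, and write $K=K_a$, $K'=K'_b$. Both cells contain $\Ball_{R_0/2}$ and lie in $\Ball_{2R_1}$.

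The cell $K$ is covered by $K'$ and at most one other cell of $B$. Hence there is a linear form $\ell'$ with $\ell'\le1$ on $K'$ and $\ell'\ge1$ on $K\setminus K'$. We take $\{\ell'=1\}$ to be the bisector of the two sites, or $\ell'=0$ if there is no other cell. Likewise, there is a linear form $\ell$ with $\ell\le1$ on $K$ and $\ell\ge1$ on $K'\setminus K$. So $\ell-\ell'$ is nonnegative on $K'\setminus K$ and nonpositive on $K\setminus K'$. Let $q=(\ell-\ell')/\|\ell-\ell'\|$. If $\ell=\ell'$, then $K\triangle K'$ is a null set, and we let $q$ be any linear form of norm one. The barycentres of $K$ and $K'$ are $0$ and $b$, so
\begin{equation}\label{bary}
\int_{K\triangle K'}|q|=\int_{K'}q-\int_Kq=|K'|\,q(b)\le Cu(a).
\end{equation}

Let $p$ and $p'$ be the gauges of $K$ and $K'$, so that $K=\{p\le1\}$ and $K'=\{p'\le1\}$. Each is a maximum of at most $C$ linear forms, one for each facet, with norms in $[c,C]$. On the unit sphere, $c\le p,p'\le C$. In polar coordinates,
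\begin{equation}\label{polar}
\int_{K\triangle K'}|q|=\frac1{d+1}\int_{S^{d-1}}\big|p^{-d-1}-(p')^{-d-1}\big|\,|q|\ \ge\ c\int_K|p-p'|\,|q| .
\end{equation}
The cone with apex $0$ and base $F$ has volume at least $c$, and on it $p$ equals the form $\ell_F$ of that facet. On a subset of this cone of volume at least $c$, the gauge $p'$ equals the form $\ell_{F'}$ of a single facet $F'$ of $K'$. Apply (b) to $q$ and to $\ell_F-\ell_{F'}$. Then \eqref{bary} and \eqref{polar} give $\|\ell_F-\ell_{F'}\|\le Cu(a)$.

The reflection of $0$ in $\{\ell_F=1\}$ is $\tilde a$, and the reflection of $b$ in $\{\ell_{F'}=1\}$ is a site of $B$. In the range considered, reflection is Lipschitz in the point and in the form. Hence $u(\tilde a)\le Cu(a)$.
\end{proof}

Let $\Gamma$ be the bipartite graph on $A\sqcup B$ that joins $a$ and $b$ when $K_a$ and $K'_b$ overlap. Every degree is $1$ or $2$. The sets $K_a\cap K'_b$ associated with the edges are called \emph{pieces}; they tile $\R^d$. For $S\subset A\sqcup B$, put
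\[
\partial S=\{a\in A\cap S:\ K_a\text{ touches }K_{\tilde a}\text{ for some }\tilde a\in A\setminus S\}.
\]
The \emph{ends} of $S$ are its vertices that have a neighbour in $\Gamma$ outside $S$. Let $\tau(S)$ be the sum of $u^2$ over the ends. If $S$ is finite and connected in $\Gamma$, at most two edges leave it, so it has at most two ends. The next lemma shows that these ends control its whole boundary in space.

\begin{lemma}\label{exchange}
If $S$ is finite and connected in $\Gamma$, then $\sum_{a\in\partial S}u(a)^2\le C\tau(S)$.
\end{lemma}

\begin{proof}
The case of a single vertex is trivial, so let $|S|\ge2$. By Lemma \ref{harnack}, the sites within distance $C$ of an end contribute at most $C\tau(S)$ to any sum of $u^2$.

Call $a\in A$ and $b\in B$ \emph{partners} if $\|a-b\|<R_0$. A site has at most one partner. Partners are adjacent in $\Gamma$ and satisfy $u(a)=u(b)=\|a-b\|$. A site without a partner has $u\ge R_0$. Only an end of $S$ can have its partner outside $S$. Adding the missing partners at most doubles $\tau(S)$ and changes $\partial S$ only near the ends. We may therefore assume that $S$ contains the partners of its vertices.

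Exchange the two configurations along $S$:
\[
A'=(A\setminus S)\cup(B\cap S),\qquad B'=(B\setminus S)\cup(A\cap S),\qquad
G=\varphi_A+\varphi_B-\varphi_{A'}-\varphi_{B'} .
\]
When we add the two inequalities \eqref{gs}, the terms in $\mu$ cancel, so $\int G\le0$. On a piece whose sites are both in $S$, or both outside $S$, we have $G\ge0$.

\emph{Loss at the ends.} At most two pieces remain. Consider one of them, $K_a\cap K'_b$, and suppose by symmetry that $a\in S$ and $b\notin S$. The other neighbour $b_0$ of $a$ lies in $S$. Since $b\in B'$ and $b_0\in A'$, on this piece
\[
G(y)\ge\|y-a\|^2-\|y-b_0\|^2\ge-C\|a-b_0\| .
\]
If $a$ has no partner, the integral of $G_-$ over the piece is at most $C$, and hence at most $Cu(a)^2$. Otherwise its partner is $b_0$, and $G\ge-Cu(a)$ on the piece. For $y$ in the piece, $\|y-a\|=\dist(y,A)\le\|y-b\|+u(b)$. By Lemma \ref{harnack},
\[
0\le\|y-b_0\|^2-\|y-b\|^2\le C\big(u(a)+u(b)\big)\le Cu(a).
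\]
The difference of squares is affine in $y$, with gradient of norm at least $4R_0$. So the piece has volume at most $Cu(a)$, and the integral of $G_-$ is again at most $Cu(a)^2$. Therefore
\begin{equation}\label{plus}
\int G_+\le\int G_-\le C\tau(S).
\end{equation}

\emph{Gain along the boundary.} Let the cells of $a\in A\cap S$ and $\tilde a\in A\setminus S$ share a large facet $F$. Suppose that neither site belongs to an edge leaving $S$. Then $K_a$ is covered by at most two cells of $B$, with sites in $S$, and $K_{\tilde a}$ is covered by cells of $B$ with sites outside $S$. So each $y\in F$ has nearest sites of $A$ both inside and outside $S$, and the same holds for $B$. Thus $\varphi_{A'}$ and $\varphi_{B'}$ are at most $\min(\varphi_A,\varphi_B)$ on $F$, and
\[
G\ge|\varphi_A-\varphi_B|\quad\text{on }F .
\]
Choose a neighbour $b$ of $a$ such that $F_0=F\cap K'_b$ has area at least $\kappa/2$. The set $F_0$ is also covered by other cells of $B$, so it lies in the boundary of $K'_b$. Hence the hyperplane $H$ of $F$ supports $K'_b$. Since $K_a$ and $K'_b$ overlap, $a$ and $b$ lie on the same side of $H$, at heights $t_a,t_b\ge R_0$.

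Let $\bar a,\bar b$ be their projections on $H$, and take the midpoint of $\bar a$ and $\bar b$ as the origin of $H$. On $F_0$, the function $\varphi_A-\varphi_B$ equals
\[
\psi(y)=2\langle y,\bar b-\bar a\rangle+(t_a+t_b)(t_a-t_b),
\]
and $\|\psi\|\ge c\|a-b\|\ge cu(a)$. By (b), $G\ge cu(a)$ on a set $F_1\subset F_0$ of area at least $\kappa/4$. All four distances in $G$ are at most $C$ on $K_a$, so $G$ is $C$-Lipschitz there. For a small enough constant $c'$, it follows that $G\ge cu(a)/2$ on
\[
\{(1-t)y+ta:\ y\in F_1,\ 0\le t\le c'u(a)\}.
\]
The volume of this set is at least a constant times $u(a)$. Hence $\int_{K_a}G_+\ge cu(a)^2$.

The pairs $(a,\tilde a)$ that we excluded lie near the ends. So \eqref{plus} bounds by $C\tau(S)$ the sum of $u^2$ over all sites of $A\cap S$ whose cell shares a large facet with a cell of $A\setminus S$. By (a), every site of $\partial S$ is within distance $C$ of such a site. Lemma \ref{harnack} finishes the proof.
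\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Suppose $A\ne B$. By Lemma \ref{harnack}, $u>0$ everywhere. A finite component $S$ of $\Gamma$ would have $\tau(S)=0$ and $\partial S\ne\emptyset$, contrary to Lemma \ref{exchange}. So every component is a one-sided or two-sided infinite path.

\emph{Step 1. For each $\eta>0$ there is $R(\eta)$ such that every $a\in A$ is within distance $R(\eta)$ of a site $a^*\in A$ with $u(a^*)\le\eta$.}

Take a subpath $S$ through $a$ with $2m$ vertices. It lies in $\Ball(a,4mR_1)$. The union of its $m$ cells of $A$ has volume at least $cm$ and perimeter at most $C|\partial S|$. The isoperimetric inequality gives $|\partial S|\ge cm^{1-1/d}$. Since $\tau(S)\le2R_1^2$, Lemma \ref{exchange} gives $\min_{\partial S}u^2\le Cm^{1/d-1}$. This tends to $0$ because $d\ge2$.

\emph{Step 2. There is $\lambda_0>0$ such that, for every $R$, some $a\in A$ has $u(a)\ge\lambda_0$ and $A\cap\Ball(a,R)$ contained in one component of $\Gamma$.}

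Exhaust a component $\Gamma_0$ by an increasing sequence of finite subpaths $S$. Since $S\cap\partial\Gamma_0\subset\partial S$,
\begin{equation}\label{component}
\sum_{a\in\partial\Gamma_0}u(a)^2\le C\liminf\tau(S)<\infty .
\end{equation}
If $u$ tends to $0$ at infinity in $\Gamma_0$, then $\partial\Gamma_0=\emptyset$. In that case $A\subset\Gamma_0$, and any fixed $a$ will do. Otherwise, by Lemma \ref{harnack}, infinitely many $a\in A\cap\Gamma_0$ satisfy $u(a)\ge\lambda_0$ for some $\lambda_0>0$. If such an $a$ is within $R$ of $A\setminus\Gamma_0$, it is within $R+R_1$ of a site of $\partial\Gamma_0$ with $u\ge\lambda_0/C_{R+R_1}$. By \eqref{component}, this happens for only finitely many $a$.

\emph{Step 3. A contradiction.}

Let $M$ be a large even integer and put $\Delta=3R_1$. By Lemma \ref{harnack}, we can choose $\lambda>0$, and then $\eta>0$, so that for sites of $A$:
\begin{itemize}
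\item if $u(a)\ge\lambda_0$, then $u>\lambda$ at every site whose cell meets $\Ball(a,2M\Delta)$;
\item if $u(a^*)\le\eta$, then $u\le\lambda$ at every site whose cell meets $\Ball(a^*,2M\Delta)$.
\end{itemize}
Take $a$ from Step 2 with $R=R(\eta)+2M\Delta$, and then $a^*$ from Step 1. The two balls are disjoint. Let $v$ be the unit vector from $a$ towards $a^*$, and let $v'$ be a unit vector orthogonal to $v$.

For $1\le j\le M$, follow the segment from $a+j\Delta v'$ to $a^*+j\Delta v'$ until it first meets a cell $K_{a_j}$ with $u(a_j)\le\lambda$. Call the stopped segment a \emph{tooth}. For $1\le l\le M$, call the segment $\{a+l\Delta v+tv':0\le t\le M\Delta\}$ a \emph{bar}. No tooth stops inside the first ball, so every bar meets every tooth. No cell meets two teeth or two bars. Every cell of $A$ meeting a tooth or a bar has $u\ge c\lambda$ at its site, because it has $u>\lambda$ or touches a cell that does.

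The sites $a_1,\dots,a_M$ are distinct and lie on one path of $\Gamma$. Order them along this path, and let $S$ be the subpath from the first to the $(M/2)$-th. Then $\tau(S)\le2\lambda^2$. By Lemma \ref{exchange}, at most $M_0$ sites of $\partial S$ have $u\ge c\lambda$, where $M_0$ does not depend on $M$ or $\lambda$.

Choose $M>2M_0$ at the outset. Then there are a tooth with $a_j\in S$, a tooth with $a_j\notin S$, and a bar, none of which meets a cell of $\partial S$. Their union is connected. It meets both closed sets $\bigcup_{s\in A\cap S}K_s$ and $\bigcup_{s\in A\setminus S}K_s$, which cover $\R^d$. So it contains a point of their intersection. That point lies in a cell of $\partial S$, a contradiction.
\end{proof}

\section{Interlaced quantizers}

We now transfer Theorem \ref{rigid} to nearly optimal quantizers of $P$. From here on, objects depend on a suppressed sequence index along which $k\to\infty$, and $h=k^{-1/d}$. Constants may depend on $P,d,e$.

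A \emph{quantizer} is a Borel map $\alpha:[0,1]^d\to\R^d$ with finite range. Its error is $D(\alpha)=\int\|\omega-\alpha(\omega)\|^2dP$. A sequence of quantizers is \emph{efficient} if $\alpha$ takes at most $(1+o(1))k$ values and $D(\alpha)\le(Z+o(1))h^2$. Two quantizers are \emph{interlaced} if each takes at most two values on every level set of the other.

\begin{lemma}\label{small}
Let $\alpha$ be quantizers and $\Omega$ be Borel subsets of the cube.
\begin{enumerate}
\item[(1)] If $|\alpha(\Omega)|=o(k)$ and $\int_\Omega\|\omega-\alpha\|^2dP=O(h^2)$, then $P(\Omega)\to0$.
\item[(2)] If $P(\Omega)\to1$ and $|\alpha(\Omega)|\le(t+o(1))k$ with $t>0$, then $\int_\Omega\|\omega-\alpha\|^2dP\ge(Zt^{-2/d}-o(1))h^2$.
\item[(3)] If $\alpha$ is efficient and $P(\Omega)\to0$, then $\int_\Omega\|\omega-\alpha\|^2dP=o(h^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), split $\Omega$ according to whether $\|\omega-\alpha\|\le Th$. This gives $P(\Omega)\le\|f\|_\infty\,o(k)(2Th)^d+CT^{-2}$ for every $T$.

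For (2), fix $\eta>0$ and quantize the complement of $\Omega$ by a regular grid of at most $\eta k$ points. This adds at most $C(1-P(\Omega))(\eta k)^{-2/d}=o(h^2)$ to the error. Apply \eqref{zador}, and then let $\eta\to0$.

For (3), apply (2) to the complement of $\Omega$ with $t=1$.
\end{proof}

\begin{theorem}\label{stable}
Let $d\ge2$. Let $\alpha$ and $\beta$ be efficient and interlaced, with ranges $A$ and $B$. Then
\[
\int\big(\|\alpha-\beta\|^2+\|\alpha-\pi_A\|^2\big)\,dP=o(h^2).
\]
\end{theorem}

\begin{proof}
Let $\chi=\min\{1,(\|\alpha-\beta\|+\|\alpha-\pi_A\|)/h\}$ on the cube, and $\chi=0$ elsewhere. The integrand in the statement is at most $6\|\omega-\alpha\|^2+2\|\omega-\beta\|^2$. By Lemma \ref{small}(3), it is therefore enough to prove $\int\chi\,dP\to0$. Let a bar denote averaging over the ball of radius $h$. Then $|\int\chi f-\int\bar\chi f|\le\|f-\bar f\|_1\to0$. So it suffices to rule out that, for some $\eps>0$ and along a subsequence,
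\begin{equation}\label{contra}
P(\bar\chi>\eps)>\eps .
\end{equation}
We do this by magnifying the quantizers around a typical point.

\emph{Step 1. Local improvements are rare.} Put $\nu=2Z/d$ and, for finite sets $X$,
\[
J(X)=h^{-2}\int\varphi_X\,dP+\nu|X|/k .
\]
The function $t\mapsto Zt^{-2/d}+\nu t$ is least at $t=1$. By \eqref{zador}, $\inf J\to Z+\nu$, and hence $J(A)-\inf J\to0$. For a point $\omega$, put $A^\omega=(A-\omega)/h$ and $f^\omega(y)=f(\omega+hy)$. Then
\[
kJ(A)=\int\varphi_{A^\omega}f^\omega\,dy+\nu|A| .
\]
An \emph{$R$-move} at $\omega$ deletes a set $A^-$ of sites of $A^\omega$ whose cells lie in $\Ball_R$, and adds a finite set $A^+\subset\Ball_R$. We require the resulting set $A'$ to meet $\Ball_R$. The \emph{gain} of the move is
\[
\int_{\Ball_R}(\varphi_{A^\omega}-\varphi_{A'})f^\omega\,dy+\nu\big(|A^-|-|A^+|\big).
\]
A point outside $\Ball_R$ loses none of its nearest sites. A point in $\Ball_R$ has its nearest sites of $A'$ in $\Ball_{3R}$. Consequently, moves at points more than $4Rh$ apart can be made together, and they lower $kJ$ by at least the sum of their gains.

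Fix $R$ and $\eta>0$. The points admitting an $R$-move of gain above $\eta$ are therefore covered by $o(k)$ balls of radius $4Rh$, whose union has probability $o(1)$. Pass to a diagonal subsequence and use the Borel--Cantelli lemma. For $P$-almost every $\omega$ and every integer $R$, we obtain:
\begin{equation}\label{nogain}
\text{every sequence of $R$-moves at $\omega$ has }\limsup(\text{gain})\le0 .
\end{equation}

Next, the function $\theta(z)=h^{-2}(\|z-\alpha(z)\|^2-\varphi_A(z))$, extended by $0$ outside the cube, is nonnegative. Efficiency and \eqref{zador} give $\int\theta\,dP\to0$. By Fubini's theorem and the boundedness of $f$, a further subsequence satisfies
\begin{equation}\label{nearvor}
\int_{\Ball_R}\theta(\omega+hy)f^\omega(y)\,dy\to0
\end{equation}
for $P$-almost every $\omega$ and every $R$. We arrange that \eqref{nogain} and \eqref{nearvor} hold for $\beta$ and $B$ as well.

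\emph{Step 2. Choice of the point.} Since $f$ is bounded and the quantizers are efficient, the variable
\[
Y(\omega)=\varphi_{A^\omega}(0)+\varphi_{B^\omega}(0)+\sum_{R=1}^\infty2^{-R}\big(|A^\omega\cap\Ball_R|+|B^\omega\cap\Ball_R|\big)
\]
has bounded mean under $P$. By \eqref{contra}, the events $\{\bar\chi>\eps,\ Y\le T\}$ have probability at least $\eps/2$ for a large fixed $T$. So the points belonging to infinitely many of them form a set of positive probability. In this set, fix a Lebesgue point $\omega$ of $f$ that is interior to the cube, has $f(\omega)>0$, and satisfies \eqref{nogain} and \eqref{nearvor}.

Along a subsequence, $\bar\chi(\omega)>\eps$ and the counting measures of $A^\omega$ and $B^\omega$ converge vaguely. Their limits have nonempty, locally finite supports $A_\infty$ and $B_\infty$. The squared distance functions converge locally uniformly, and $f^\omega\to f(\omega)$ in $L^1_{\rm loc}$.

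\emph{Step 3. The limits are ground states for $\mu=\nu/f(\omega)$.} Let $t=\dist(y,A_\infty)$. For large $R$, adding the point $y$ is an $R$-move with limiting gain at least $f(\omega)|\Ball_{t/4}|t^2/2-\nu$. By \eqref{nogain}, $t$ is bounded by some $R_1$ independent of $y$.

If sites of $A^\omega$ converge to $a$, their cells eventually miss the sphere of radius $R_1+1$ about $a$. By convexity they lie inside it, so these sites may be deleted in a move. If two distinct sites converged to $a$, deleting one would gain $\nu-o(1)$, contrary to \eqref{nogain}. Thus each point of $A_\infty$ is the limit of exactly one site.

Every finite modification of $A_\infty$ is now the limit of $R$-moves, for all large $R$. Passing to the limit in \eqref{nogain} gives \eqref{gs}. The same argument applies to $B_\infty$.

\emph{Step 4. The limits coincide.} Put $\alpha^\omega(y)=(\alpha(\omega+hy)-\omega)/h$. By \eqref{nearvor}, $\|y-\alpha^\omega(y)\|^2-\varphi_{A^\omega}(y)\to0$ locally in measure. Let $a\in A_\infty$. On a compact subset of the interior of its cell, the site converging to $a$ is eventually nearer than all others by a fixed margin. Hence $\alpha^\omega$ and $\pi_{A^\omega}$ both equal that site on the cell of $a$, except on a set of vanishing measure. The same holds for $\beta^\omega$ on the cells of $B_\infty$.

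If a cell of one limit overlapped three cells of the other, one quantizer would eventually take three values on a level set of the other. This is excluded, so Theorem \ref{rigid} gives $A_\infty=B_\infty$. Then $\alpha^\omega-\beta^\omega$ and $\alpha^\omega-\pi_{A^\omega}$ tend to $0$ locally in measure. Thus $\bar\chi(\omega)\to0$, a contradiction.
\end{proof}

\section{Value of the minimum}\label{sec:value}

We prove Theorem \ref{main}(i) along an arbitrary sequence of parameters with $L/r\to\infty$. This gives the stated uniformity.

\emph{Upper bound.} The grid contains
\[
m=\Big\lfloor\frac L{w+1}\Big\rfloor\Big\lfloor\frac Lw\Big\rfloor^{e-1}=(1+o(1))\frac k{1+1/w}
\]
disjoint blocks of size $(w+1)\times w\times\dots\times w$. Each block is the union of the windows of its two central units. Attach all remaining units to the first block. Take points $a_1,\dots,a_m$ of the cube attaining $E_m$, listed in any order.

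Place the centroids of block $s$ on a segment in the cube parallel to the first axis, with spacing $N^{-3}$ and with the two central units at the extremities. Choose this segment within distance $CN^{-2}$ of $a_s$. Give different segments second coordinates that are distinct multiples of $N^{-3}$, which is possible since $m\le N$. The resulting map $x$ belongs to $D_I^\delta$.

A unit that is not at an extremity has its cell in a slab of width $N^{-3}$. Together, these units win with probability at most $\|f\|_\infty N^{-2}$. For any other winner, the whole window lies on the same segment, and each of its centroids is within $\min_s\|\omega-a_s\|+CN^{-2}$ of $\omega$. Therefore
\[
2w^{-e}V(x)\le E_m+CN^{-2}.
\]
Since $h^2\ge1/N$, the upper bound follows from \eqref{zador}, whatever the order of the $a_s$.

\emph{Lower bound.} By the upper bound, it suffices to consider maps $x\in D_I^\delta$ with $V(x)=O(w^eh^2)$. For $\rho\in(\Z/w\Z)^e$, let $j_\rho(i)$ be the unique element of $W(i)$ congruent to $\rho$. The map $\rho\mapsto j_\rho(i)$ is a bijection onto $W(i)$.

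Units near the border of $I$ have fewer neighbours, so we first show that
\[
\Omega_b=\{\omega:W(i(\omega))\not\subset I\}
\]
has vanishing probability. Let $\sigma$ fold indices back into $I$ coordinatewise, by $t\mapsto1-t$ for $t\le0$ and $t\mapsto2L+1-t$ for $t>L$. For $i\in I$, it maps $W(i)$ into $W(i)\cap I$ and is at most $2^e$-to-one there. Hence
\[
\sum_\rho\int_{\Omega_b}\|\omega-x_{\sigma(j_\rho(i(\omega)))}\|^2dP\le2^{e+1}V(x).
\]
For some $\rho$, the integral is thus $O(h^2)$. On $\Omega_b$, the index $j_\rho(i(\omega))$ takes $O((L/w)^{e-1})=o(k)$ values. Lemma \ref{small}(1) gives $P(\Omega_b)\to0$.

Choose $\eta\to0$ so slowly that $\eta k\to\infty$ and $P(\Omega_b)\eta^{-2/d}\to0$. Let $X$ be a set of at most $\eta k$ points, containing no centroid, with $\varphi_X\le C(\eta k)^{-2/d}$ on the cube. A slightly shifted regular grid will do. Define
\begin{equation}\label{alpha}
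\alpha_\rho(\omega)=
\begin{cases}
x_{j_\rho(i(\omega))},&\omega\notin\Omega_b,\\
\pi_X(\omega),&\omega\in\Omega_b .
\end{cases}
\end{equation}
Each $\alpha_\rho$ takes at most $(L/w+1)^e+\eta k=(1+o(1))k$ values. By \eqref{zador} and the definition of $V$,
\begin{equation}\label{average}
(Z-o(1))h^2\le\min_\rho D(\alpha_\rho)\le w^{-e}\sum_\rho D(\alpha_\rho)\le2w^{-e}V(x)+o(h^2).
\end{equation}
This proves the lower bound. \qed

\section{Fragmentation}

To prove Theorem \ref{main}(ii), take any sequence with $r\to\infty$, $L/r\to\infty$ and $V(x)\le(1+o(1))V^*$. It suffices to show that, for each $\eps>0$, the map $x$ is eventually $\eps$-fragmented.

By part (i), the last member of \eqref{average} is at most $(Z+o(1))h^2$. Hence a proportion $1-o(1)$ of the residues $\rho$ satisfy $D(\alpha_\rho)\le(Z+o(1))h^2$, uniformly. Call these residues \emph{good}.

Suppose that $\rho$ and $\rho'$ differ in at most one coordinate. Then $j_\rho(i)$ and $j_{\rho'}(i)$ agree in the other coordinates, and differ by less than $w$ in that one. Each of them thus leaves at most two possibilities for the other. The centroids and the points of $X$ are all distinct, so the quantizers $\alpha_\rho$ and $\alpha_{\rho'}$ of \eqref{alpha} are interlaced. Apply Theorem \ref{stable} to the worst such pair of good residues at each index. This gives $\|\alpha_\rho-\alpha_{\rho'}\|_{L^2(P)}=o(h)$, uniformly over these pairs.

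Now take two independent uniform residues, and change one into the other a coordinate at a time. Each of the $e+1$ residues met is uniform, so all are good with probability $1-o(1)$. Hence there is a good $\rho_0$ such that $\alpha_\rho$ is within $o(h)$ of $\alpha_{\rho_0}$ in $L^2(P)$ for a proportion $1-o(1)$ of all $\rho$. Let $A$ be the range of $\alpha_{\rho_0}$, and put $\pi=\pi_A$. Then $\pi$ is efficient, and Theorem \ref{stable} gives $\|\alpha_{\rho_0}-\pi\|_{L^2(P)}=o(h)$.

It follows that $\|\alpha_\rho(\omega)-\pi(\omega)\|/h\to0$ in probability when $\rho$ is uniform and $\omega$ has law $P$. Recall that $P(\Omega_b)\to0$. By Markov's inequality, there are $\eta\to0$ and sets $\Omega_0$ with $P(\Omega_0)\to1$ such that
\begin{equation}\label{collapse}
|W(i(\omega))\cap T_{\pi(\omega)}|\ge(1-\eta)w^e\quad(\omega\in\Omega_0),
\qquad\text{where } T_a=\{j\in I:\|x_j-a\|\le\eta h\}.
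\end{equation}

It remains to count units. Let $A_1$ be a maximal subset of $A$ with mutual distances greater than $2\eta h$. Then $\sqrt{\varphi_{A_1}}\le\sqrt{\varphi_A}+2\eta h$, so \eqref{zador} forces $|A_1|\ge(1-o(1))k$. Lemma \ref{small}(2) also gives $|\pi(\Omega_0)|\ge(1-o(1))k$. Since $|A|\le(1+o(1))k$, the set $A_2=A_1\cap\pi(\Omega_0)$ has $(1+o(1))k$ points.

The sets $T_a$, $a\in A_2$, are disjoint. Each has at least $(1-\eta)w^e$ units, and there are only $kw^e$ units in all. So there are $\eta'\to0$, with $\eta'\ge\eta$, and $A^*\subset A_2$ such that
\[
|A\setminus A^*|=o(k),\qquad |T_a|\le(1+\eta')w^e\quad(a\in A^*).
\]
Put $\Omega=\Omega_0\cap\pi^{-1}(A^*)$. By Lemma \ref{small}(1), $P(\Omega)\to1$. For $a\in A^*$, let $i_a$ be the winner of some point of $\Omega\cap\pi^{-1}(a)$, and put $U_a=T_a\cap W(i_a)$. Then (F1) and (F2) hold eventually.

Let $\omega,\omega'\in\Omega$. If $\pi(\omega)=\pi(\omega')$, then \eqref{collapse} and the bound on $|T_a|$ show that the windows of the two winners share at least $(1-3\eta')w^e$ units. Hence
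\[
|i(\omega)-i(\omega')|_\infty\le3\eta'w\le9\eta'r .
\]
This gives (F3), and shows that the winners are neighbours. If $\pi(\omega)\ne\pi(\omega')$, then the two sets $T_a$ are disjoint, so by \eqref{collapse} the windows share at most $2\eta w^e$ units. The windows of two neighbours share at least $(r+1)^e\ge2^{-e}w^e$ elements. So these winners are not neighbours once $\eta<2^{-e-1}$. This proves (F4) and Theorem \ref{main}. \qed

\medskip
Finally, fix $r,L,\delta$ as in Corollary \ref{cor}. The uniform law of large numbers of Rynkiewicz \cite[Section 2]{R1} states that $\sup_{D_I^\delta}|V_n-V|\to0$ almost surely. On this event, $V(x^n)\to V^*$, and $V^*\ge E_N/2>0$. Thus $V(x^n)\le(1+\gamma)V^*$ for all large $n$, and Theorem \ref{main}(ii) proves the corollary. \qed

\end{document}
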